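\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}

\title{A short derivation of the reference distribution for the variance of power spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Iwasaki and Umeno proposed a randomness test based on the variance of the power spectrum of a binary sequence.
The test rests on their theorem that every moment of the scaled variance converges to the corresponding moment of the standard normal distribution.
We give a short, self-contained proof of this theorem.
Up to centering and scaling, the statistic is a polynomial in the bits with nonnegative coefficients.
Its moments can therefore be bounded from both sides, term by term, using two models which reduce to sums of independent variables.
The two bounds have the same limit, so the overlaps between terms never have to be counted.
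\end{abstract}

\section{Introduction}
A randomness test can produce meaningful p-values only if the distribution of its statistic is known under the null hypothesis that the bits are independent and unbiased.
This has been a long-standing difficulty for the Discrete Fourier Transform Test (DFTT) in NIST SP800-22 \cite{NIST}.
DFTT counts the Fourier coefficients whose modulus is below a threshold, and its first version treated these coefficients as independent.
Kim et al.\ \cite{Kim} and Pareschi et al.\ \cite{Pareschi} later corrected the variance of the count by numerical fitting.

In 2017, Iwasaki and Umeno \cite{IU} replaced the count by another statistic.
Let $X=(x_0,\dots,x_{n-1})$ consist of independent signs, each equal to $1$ or $-1$ with probability $1/2$.
Their statistic is obtained in three steps:
\begin{enumerate}
\item For $j=0,\dots,n-1$, form the Fourier coefficient and the power
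\begin{align*}
S_j(X):=\sum_{k=0}^{n-1}x_ke^{-2\pi \mathrm{i}jk/n},\qquad I_j(X):=\frac1n|S_j(X)|^2.
\end{align*}
\item The powers have average $1$ over $j$, by Parseval's identity. Take their variance
\begin{align*}
V_n(X):=\frac1n\sum_{j=0}^{n-1}\bigl(I_j(X)-1\bigr)^2=\frac1n\sum_{j=0}^{n-1}I_j(X)^2-1.
\end{align*}
\item Center and scale it:
\begin{align*}
\tilde V_n(X):=\sqrt{\frac n8}\,\bigl(V_n(X)-\E[V_n(X)]\bigr).
\end{align*}
\end{enumerate}
The main theorem of \cite{IU} states that, for every positive integer $m$,
\begin{align}
\lim_{n\to\infty}\E[\tilde V_n(X)^m]=\mu_m:=
\begin{cases}
(m-1)!! & (m\text{ even}),\\
0 & (m\text{ odd}).
\end{cases}
\label{main}
\end{align}
These are the moments of the standard normal distribution.
The argument in \cite{IU} expands the $m$-th moment into products of $4m$ bits and compares the degrees of freedom of the different ways of matching them.

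Maurya and Saha \cite{MS} proved a central limit theorem for traces of powers of reverse circulant matrices with general independent entries.
The trace of the fourth power is $\sum_jI_j^2$, so their theorem covers the asymptotic normality of $V_n(X)$.
Katz and Ramirez \cite{KR} found the limiting moments of the aperiodic analogue of $V_n(X)$, called the demerit factor.
Chen et al.\ \cite{CFZ} recently obtained a functional limit theorem in the aperiodic setting, using a version of de Jong's theorem \cite{deJong}.
Closely related statistics had appeared earlier in time series analysis \cite{Milhoj,FS}.

These works suggest two routes to (\ref{main}), and each has a cost:
\begin{itemize}
\item A direct expansion must examine how $m$ quadruples of indices can overlap, and show that all patterns other than pairs are negligible.
\item A general limit theorem for multilinear forms moves that work into the cited theorem. Its hypotheses must be checked, and bounds on all higher moments must then be added.
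\end{itemize}

Our proof avoids both by using positivity.
Replacing the monomials of the statistic by independent signs can only decrease its moments, and replacing the bits by normal variables can only increase them.
Neither device is new.
The first is the familiar step of keeping only diagonal terms.
The second is the classical proof of Khintchine's inequality for even exponents, and Achlioptas \cite{Achlioptas} used it for random projections.
Our observation is that, for the right polynomial, the two bounds agree in the limit.
We do not know of an earlier proof of (\ref{main}) along these lines.

Section 2 contains the whole proof of (\ref{main}).
Section 3 deduces the limiting distribution of the p-value and recovers the average and variance of $V_n(X)$.
Section 4 compares the proof with earlier ones, and Section 5 concludes.

\section{Variance of power spectrum}
We say that a sequence of random variables $Z_n$ has \emph{normal limiting moments} if $\E[Z_n^m]\to\mu_m$ for every $m$.
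We write $\|Z\|_p:=\E[|Z|^p]^{1/p}$ for positive integers $p$.
Constants in $O(\cdot)$ may depend on $m$ or $p$.
Two textbook facts will be used.

\begin{itemize}
\item[(A)] \emph{If $\xi_1,\xi_2,\dots$ are independent and identically distributed, with mean $0$, variance $1$ and all moments finite, then $r^{-1/2}(\xi_1+\dots+\xi_r)$ has normal limiting moments as $r\to\infty$.}

Indeed, expand $\E[(\xi_1+\dots+\xi_r)^m]$.
A term vanishes if some index occurs exactly once.
The terms with fewer than $m/2$ distinct indices contribute $O(r^{(m-1)/2})$.
In the remaining terms each index occurs exactly twice.
These exist only for even $m$, and contribute $(m-1)!!\,r(r-1)\cdots(r-m/2+1)$.

\item[(B)] \emph{If $Z_n$ has normal limiting moments, the constants $c_n$ tend to $1$, and $\|U_n\|_p\to0$ for every $p$, then $c_nZ_n+U_n$ has normal limiting moments.}

This follows from the binomial theorem, because for $1\le l\le m$ the Cauchy--Schwarz inequality gives $\E[Z_n^{m-l}U_n^l]^2\le\E[Z_n^{2m-2l}]\,\E[U_n^{2l}]\to0$.
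\end{itemize}

\subsection{Polynomial form of $V_n(X)$}
Let $n\ge4$, and read the indices of bits and frequencies modulo $n$.
We define $S_j(Y)$ and $I_j(Y)$ as above for any real vector $Y=(y_0,\dots,y_{n-1})$.
Expanding $|S_j|^2$ and $|S_j|^4$ and summing over $j$ gives
\begin{align*}
\sum_jI_j(Y)=\sum_ky_k^2,\qquad n\sum_jI_j(Y)^2=\sum_{a+c=b+d}y_ay_by_cy_d.
\end{align*}
We remove the trivial solutions of $a+c=b+d$ and put
\begin{align}
P(Y):=\sum_{\substack{a+c=b+d\\ a\ne b,\ a\ne d}}y_ay_by_cy_d.
\label{defP}
\end{align}
The solutions with $a=b$ contribute $(\sum_ky_k^2)^2$, as do those with $a=d$.
The solutions with both properties contribute $\sum_ky_k^4$.
Therefore, with $h(t):=t^2-4t+2$,
\begin{align}
P(Y)&=n\sum_jI_j(Y)^2-2\Bigl(\sum_ky_k^2\Bigr)^2+\sum_ky_k^4\label{P1}\\
&=n\sum_jh\bigl(I_j(Y)\bigr)-2\Bigl(\sum_k(y_k^2-1)\Bigr)^2+\sum_ky_k^4,\label{P2}
\end{align}
where the second line uses $\sum_jI_j(Y)=\sum_ky_k^2$.
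For the sign vector $X$, (\ref{P1}) gives
\begin{align}
P(X)=n^2\bigl(V_n(X)-1\bigr)+n,\qquad
\tilde V_n(X)=\frac{P(X)-\E[P(X)]}{\sqrt{8n^3}}.
\label{PV}
\end{align}
We now bound $\E[P(X)^m]$ from both sides.

\subsection{Lower bound}
The sum (\ref{defP}) has $n(n-1)^2$ terms, since $a,b,d$ determine $c$.
At most $n^2$ of them have $a=c$, and at most $n^2$ have $b=d$.
In all the others, the four indices are distinct.
These fall into groups of eight equal terms, obtained by exchanging $a$ with $c$, $b$ with $d$, and $(a,c)$ with $(b,d)$.
Hence
\begin{align*}
P(X)=8(w_1+\dots+w_N)+(\text{other terms of (\ref{defP})}),\qquad 8N=n^3+O(n^2),
\end{align*}
where each $w_i$ is a product of bits.

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent unbiased signs.
Then
\begin{align}
\E[P(X)^m]\ \ge\ \E\Bigl[\Bigl(8\sum_{i=1}^Nw_i\Bigr)^m\Bigr]\ \ge\ \E\Bigl[\Bigl(8\sum_{i=1}^N\varepsilon_i\Bigr)^m\Bigr].
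\label{lower}
\end{align}
To see this, expand the powers.
Every product of bits has expectation $0$ or $1$, which gives the first inequality.
For the second, $\E[\varepsilon_{i_1}\cdots\varepsilon_{i_m}]$ is $0$ unless each index occurs an even number of times, and in that case $\varepsilon_{i_1}\cdots\varepsilon_{i_m}=w_{i_1}\cdots w_{i_m}=1$.

\subsection{Upper bound}
Let $G=(g_0,\dots,g_{n-1})$ consist of independent standard normal variables.
For odd $l$ we have $\E[x_k^l]=\E[g_k^l]=0$, and for even $l$ we have $\E[x_k^l]=1\le\E[g_k^l]$.
By independence, the expectation of any monomial is thus at least as large at $G$ as at $X$.
The polynomial $P^m$ has nonnegative coefficients, so
\begin{align}
\E[P(X)^m]\le\E[P(G)^m].
\label{upper}
\end{align}

The advantage of $G$ is that its powers are exactly independent, apart from the symmetry $I_{n-j}=I_j$.
Put $r:=\lfloor(n-1)/2\rfloor$.
The $2r$ vectors
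\begin{align*}
\sqrt{\frac2n}\Bigl(\cos\frac{2\pi jk}{n}\Bigr)_{k},\qquad
\sqrt{\frac2n}\Bigl(\sin\frac{2\pi jk}{n}\Bigr)_{k}\qquad(1\le j\le r)
\end{align*}
are orthonormal, so their inner products $u_j,v_j$ with $G$ are independent standard normal variables.
Thus $I_j(G)=(u_j^2+v_j^2)/2$, $1\le j\le r$, are independent exponential variables with $\E[I_j(G)^l]=l!$.
Since $h(t)^2=t^4-8t^3+20t^2-16t+4$, the variables $\xi_j:=h(I_j(G))/2$ satisfy
\begin{align*}
\E[\xi_j]=\frac{2-4+2}{2}=0,\qquad \E[\xi_j^2]=\frac{24-48+40-16+4}{4}=1.
\end{align*}
By (\ref{P2}),
\begin{align}
P(G)=4n\sum_{j=1}^r\xi_j+D_n,
\label{PG}
\end{align}
where
\begin{align*}
D_n:=n\sum_{j:\ 2j\equiv0}h\bigl(I_j(G)\bigr)-2\Bigl(\sum_k(g_k^2-1)\Bigr)^2+\sum_kg_k^4.
\end{align*}
We have $\|D_n\|_p=O(n)$ for every $p$, because this holds for each of its three parts:
\begin{itemize}
\item The first sum has at most two terms, and in each of them $I_j(G)$ is the square of a standard normal variable.
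\item By (A), $\|\sum_k(g_k^2-1)\|_{2p}=O(\sqrt n)$.
\item By the triangle inequality, $\|\sum_kg_k^4\|_p\le n\|g_0^4\|_p$.
\end{itemize}

\subsection{Scaling}
Put $W_n:=P(X)/\sqrt{8n^3}$.
By (\ref{lower}), (\ref{upper}) and (\ref{PG}), for every $m$,
\begin{align*}
\E\Biggl[\biggl(\sqrt{\frac{8N}{n^3}}\,\frac{\sum_{i=1}^N\varepsilon_i}{\sqrt N}\biggr)^{m}\Biggr]
\le\E[W_n^m]\le
\E\Biggl[\biggl(\sqrt{\frac{2r}{n}}\,\frac{\sum_{j=1}^r\xi_j}{\sqrt r}+\frac{D_n}{\sqrt{8n^3}}\biggr)^{m}\Biggr].
\end{align*}
Here $8N/n^3\to1$, $2r/n\to1$ and $\|D_n\|_p/\sqrt{8n^3}\to0$.
By (A) and (B), both bounds tend to $\mu_m$, so $W_n$ has normal limiting moments.
In particular $\E[W_n]\to0$.
Since $\tilde V_n(X)=W_n-\E[W_n]$ by (\ref{PV}), one more use of (B) completes the proof of the following.

\medskip
\noindent\textbf{Theorem} (Iwasaki and Umeno \cite{IU})\textbf{.}
\emph{For every positive integer $m$, $\E[\tilde V_n(X)^m]\to\mu_m$ as $n\to\infty$ through all integers.}

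\medskip
By the method of moments, any sequence with normal limiting moments converges in distribution to the standard normal distribution \cite[Section 30]{Billingsley}.
This therefore holds for $\tilde V_n(X)$.

\section{Consequences for the test}
Nothing in this section is needed for the theorem.
It recovers the other theoretical statements of \cite{IU} about the statistic.

\subsection{Distribution of the p-value}
For even $n$, the test of \cite{IU} uses half of the spectrum and computes
\begin{align*}
T_n:=\frac{1}{\sqrt{2n^5}}\sum_{j=0}^{n/2-1}|S_j(X)|^4-\sqrt{\frac n2}.
\end{align*}
This differs slightly from $\tilde V_n(X)$.
The symmetry $I_{n-j}=I_j$ and (\ref{P1}) give
\begin{align*}
T_n=W_n+\frac{I_0(X)^2-I_{n/2}(X)^2-1}{\sqrt{8n}}.
\end{align*}
Each of $S_0(X)$ and $S_{n/2}(X)$ is a sum of $n$ independent unbiased signs, so by (A) the numerator is bounded in every norm $\|\cdot\|_p$.
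By (B), $T_n$ has normal limiting moments.
For a standard normal variable $Z$, the variable $\mathrm{erfc}(|Z|/\sqrt2)$ is uniform on $[0,1]$.
By continuity, the p-value $\mathrm{erfc}(|T_n|/\sqrt2)$ converges in distribution to the uniform distribution on $[0,1]$.

\subsection{Average and variance of $V_n(X)$}
Using $x_k^2=1$, write $P(X)=\sum_Ac_A\prod_{k\in A}x_k$, where $A$ runs over sets of $0$, $2$ or $4$ indices.
These products are orthonormal, so $P(X)$ has average $c_\emptyset$ and variance $\sum_{A\ne\emptyset}c_A^2$.

A term of (\ref{defP}) is constant exactly when $a=c$ and $b=d$, which requires $2a\equiv2b$ with $a\ne b$.
Thus $c_\emptyset=n$ for even $n$ and $c_\emptyset=0$ for odd $n$.
By (\ref{PV}),
\begin{align*}
\E[V_n(X)]=
\begin{cases}
1 & (n\text{ even}),\\
1-\frac1n & (n\text{ odd}).
\end{cases}
\end{align*}
The value $1-\frac{1}{2n}$ printed in \cite{IU} for odd $n$ is a slip which does not affect the theorem.

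There are $O(n^2)$ sets $A$ of size $2$.
Each has $c_A\le8$, since a congruence $2a\equiv s$ has at most two solutions.
For a set of size $4$, $c_A$ is $8$ times the number of its splittings into two pairs with equal sums, so $c_A\le24$.
Two such splittings, $a+c\equiv b+d$ and $a+b\equiv c+d$, force $2b\equiv2c$, so only $O(n^2)$ sets have more than one.
Hence $P(X)$ has variance $64N+O(n^2)=8n^3+O(n^2)$, and
\begin{align*}
\mathrm{Var}[V_n(X)]=\frac8n+O\Bigl(\frac1{n^2}\Bigr).
\end{align*}

\section{Comparison with earlier proofs}
In a direct expansion of the $m$-th moment, the paired terms easily give $\mu_m$.
The difficulty is to show that everything else is negligible.
The approaches differ in how they treat this step.
\begin{itemize}
\item \textbf{Counting.}
In \cite{IU}, it is treated by a diagram model which tracks degrees of freedom as quadruples are attached one at a time.
Terms with repeated indices need a further estimate, and the variance is computed separately from a table of nine cases.
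In the more general setting of \cite{MS}, the step is a bound on clusters of three or more index vectors (Lemma 12 there), proved by induction and case analysis.

\item \textbf{General limit theorems.}
One can instead apply de Jong's theorem \cite{deJong}, which still requires a fourth-moment computation, or pass to normal variables by an invariance principle \cite{MOO}.
In both cases one first isolates the multilinear part of degree four.
To get from convergence in distribution to (\ref{main}), one then needs a further tool such as hypercontractivity.

\item \textbf{The present proof.}
The step is replaced by the termwise inequality (\ref{upper}) and the first four moments of an exponential variable.
Apart from the textbook fact (A), the only count is $8N=n^3+O(n^2)$, which concerns a single quadruple.
Odd and even moments are handled together, and terms with repeated indices need no moment estimate of their own.
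Neither the average nor the variance of $V_n(X)$ has to be known in advance.
\end{itemize}
The theorems of \cite{MS} and \cite{CFZ} apply to many other statistics, and we do not claim to recover that generality.

\section{Conclusion}
We proved that all moments of the scaled variance of power spectrum converge to the standard normal moments by placing them between two explicit bounds.
The lower bound comes from about $n^3/8$ independent signs, and the upper bound from about $n/2$ independent exponential variables.
The independent spectrum assumed in the first version of DFTT thus has a rigorous use: it gives upper bounds for the moments of $P(X)$, and these bounds are asymptotically sharp.

The argument depends on the nonnegative coefficients of $P$.
It does not apply as it stands to the threshold count of DFTT, and we leave open whether a similar comparison exists for that statistic.

\end{document}
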